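# Lower Bounds for Multivariable Design with a Functional Stability Constraint on the Determinant

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines the cost of enforcing stability, as Polak and Mayne proposed, by keeping the determinant of the return difference out of a forbidden region. We consider real, open-loop stable systems with $m$ channels. The sensitivity must be at most $\delta$ on the band $[0,1]$, and the return difference at most $\gamma$ beyond $\omega_c$, where $1<\gamma<1/\delta$. Stability itself permits an $\omega_c$ independent of $m$. In contrast, every closed region whose avoidance at all positive and negative frequencies guarantees stability forces $\omega_c>\frac14(\delta\gamma)^{-m/2}$. We find the exact threshold, and extend the bound to asymmetric regions and rational multipliers. For designs made of identical uncoupled loops, we also find the exact growth rate of $\omega_c$ when a polynomial multiple of the determinant, of degree at most $\rho m$, is kept off the negative axis. Growth is exponential for $\rho<(\delta\gamma)^{-1/2}$, and $\omega_c$ is bounded for $\rho>(\delta\gamma)^{-1/2}$.

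## 1. Introduction.

This paper gives sharp limits on the solvability of the following design problem.

**P1.** Find an $m\times m$ return difference $T=I+L$, with $L$ real rational, stable and strictly proper, such that

$$\|T^{-1}(i\omega)\|\le\delta,\qquad 0\le\omega\le1, \tag{1}$$

$$\|T(i\omega)\|\le\gamma,\qquad \omega\ge\omega_c, \tag{2}$$

$$M(i\omega)\det T(i\omega)\notin B,\qquad 0\le\omega\le\infty. \tag{3}$$

Here $M$ is a scalar multiplier, and $B\subset\mathbb C$ is chosen so that (3) implies closed-loop stability. Constraints (1) and (3), with $M=1$, motivate the algorithm of Polak and Mayne [1] and its successor [2]. Multipliers occur in the later formulation of Polak and Wuu [3]. We have added (2) to measure bandwidth. It holds if $\|L(i\omega)\|\le\gamma-1$ beyond $\omega_c$.

Conditions (1) and (2) are easy to meet. The first-order loops

$$T(s)=\frac{s+\sqrt2/\delta}{s+1}\,I \tag{4}$$

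are closed-loop stable and satisfy both with $\omega_c=\sqrt2/(\delta\sqrt{\gamma^2-1})$, for every $m$.

We show that (3) changes this completely. If the region must be avoided at all real frequencies, as it is first stated in [1], then $\omega_c>\frac14(\delta\gamma)^{-m/2}$. This holds whatever the region, the controller order or the coupling between channels. For $\delta=0.1$, $\gamma=2$ and $m=20$, design (4) has $\omega_c<9$, while (3) requires $\omega_c>2\times10^6$.

Theorem 1 gives the exact threshold, and bounds what asymmetric regions and multipliers can recover. Theorem 2 dispenses with (2) when all channels share a real right half plane zero. Theorem 3 shows that even a frequency-dependent region cannot certify a relative uncertainty radius above $\sin(\pi/m)$, for $m\ge3$. Theorem 4 finds, for identical uncoupled loops, the degree at which a polynomial multiple of the determinant removes the exponential penalty.

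The closest earlier result is Bode's limit on the feedback available in a single loop of restricted phase lag [4]; see [5] for non-minimum phase loops. Our scalar estimates (Propositions 3 and 4) are gain–phase relations of Bode's kind, and we claim no novelty for that technique. The integral constraints of [6,7,8] apply to all stable designs, including (4), and so cannot detect the loss studied here. It is also well known that the determinant can miss near-instability, which is one reason for using singular values [9]. We are concerned with the opposite error, the rejection of good designs. Section 4 draws on the incomplete polynomials of Lorentz [10]. The growth estimate used there, and the interval on which such polynomials can approximate constants, are known [10,11,12]; see [13] for the complex plane. We prove the versions that we need.

## 2. Definitions and Assumptions.

Let $H$ denote the closed right half plane together with $\infty$. Let $\mathcal T_m$ be the set of real rational $m\times m$ matrices $T$ with no poles in $H$ and with $T(\infty)=I$. Each of these is the return difference of the plant $I/(s+1)$ with a stable proper controller. The closed loop is stable when $\det T$ has no zeros in $H$. Matrix norms are spectral norms.

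A closed set $B$ with $1\notin B$ is called *sound* if every $F\in\mathcal T_1$ with $F(i\omega)\notin B$ for all $\omega\in[0,\infty]$ has no zeros in $H$. Since $\det$ maps $\mathcal T_m$ onto $\mathcal T_1$, this says precisely that avoiding $B$ guarantees stability. Avoiding $B$ at positive and negative frequencies is the same as avoiding, at positive frequencies, the union of $B$ and its mirror image in the real axis. The two-sided condition therefore corresponds to *symmetric* regions.

The following assumptions are made.

**A1.** $\delta>0$, $\gamma>1$, $\omega_c>1$ and $t\triangleq\delta\gamma<1$.

**A2.** $B$ is sound.

**A3.** $M\in\mathcal T_1$ has degree at most $k$.

For $\pi\le\beta<2\pi$, the ray

$$B_\beta\triangleq\{re^{-i\beta}\mid r\ge0\}$$

is sound. To see this, let $F$ avoid $B_\beta$ and follow its argument from $\omega=\infty$ to $\omega=0$. The final value is less than $2\pi-\beta\le\pi$. By the argument principle, it equals $\pi$ times the number of zeros of $F$ in $H$.

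More generally, a *frequency-dependent test* is a relatively open set $\mathcal A\subset[0,\infty]\times\mathbb C$. A function $F\in\mathcal T_1$ *passes* if $(\omega,F(i\omega))\in\mathcal A$ for all $\omega\in[0,\infty]$. The test is *sound* if no function which passes has a zero in $H$.

Finally, let $K$ be the complete elliptic integral of the first kind, as a function of the modulus, and let

$$\mu\triangleq\frac{\pi}{2}\,\frac{K\big(\sqrt{1-\omega_c^{-2}}\big)}{K(1/\omega_c)} .$$

This is the modulus of the Grötzsch ring. It satisfies [14, Ch. II]

$$\log\omega_c<\mu<\log4\omega_c,\qquad \mu-\log 4\omega_c\to0\ \text{ as }\omega_c\to\infty. \tag{5}$$

The Schwarz–Christoffel integral

$$Z(s)\triangleq\frac{\pi\omega_c}{2K(1/\omega_c)}\int_s^\infty\frac{dx}{\sqrt{(x^2+1)(x^2+\omega_c^2)}} \tag{6}$$

maps $H$ homeomorphically, and conformally in the interior, onto the rectangle $0\le\operatorname{Re}Z\le\mu$, $|\operatorname{Im}Z|\le\pi/2$. It commutes with conjugation. The frequencies $|\omega|\le1$ go to the right side, $|\omega|\ge\omega_c$ to the left side, and $1\le\omega\le\omega_c$ to the bottom. Also, $\operatorname{Im}Z(i\omega)\le0$ for $\omega\ge0$.

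## 3. Constraints on the Determinant.

We need five preliminary results, whose proofs are in the Appendix. The first two extract a phase restriction from soundness alone.

**Proposition 1.** Suppose that $F_0$ passes a sound test $\mathcal A$. Let $A$ be the component containing $1$ of $\{x\mid(1,F_0(i)x)\in\mathcal A\}$. Then $0\notin A$, and no closed curve in $A$ has nonzero winding number about $0$. #

Apply this with $F_0=1$ and $\mathcal A=[0,\infty]\times(\mathbb C\setminus B)$. The component $A$ of $\mathbb C\setminus B$ containing $1$ then carries a continuous argument $\operatorname{Arg}$, with $\operatorname{Arg}1=0$. We define the *lag allowance* of $B$ by

$$\beta(B)\triangleq\sup_{x\in A}(-\operatorname{Arg}x).$$

In particular, $\beta(B_\beta)=\beta$.

**Proposition 2.** Let $B$ be sound.

(i) If $B$ is symmetric, then $\beta(B)\le\pi$.

(ii) If $B$ contains a ray from the origin, then $\beta(B)<2\pi$.

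(iii) If $B=\{x\mid\theta(x)\le0\}$, where $\theta$ is a real polynomial of degree $d$ in $\operatorname{Re}x$ and $\operatorname{Im}x$, then $\beta(B)\le\pi(d+2)/2$. #

For a rational $F$, possibly complex, without zeros or poles in $H$, let $\Lambda(F)$ be the mean of $\log|F\circ Z^{-1}|$ on the right side of the rectangle, minus its mean on the left side. Clearly $\Lambda(F_1F_2)=\Lambda(F_1)+\Lambda(F_2)$. When $F$ is real and $F(\infty)>0$, we use the branch of $\log F$ which is real on the positive axis.

**Proposition 3.** Let $F\in\mathcal T_1$ have no zeros in $H$.

(i) If $\arg F(i\omega)>-\beta$ for $1\le\omega\le\omega_c$, then $\Lambda(F)<2\beta\mu/\pi$.

(ii) If $F$ has degree at most $k$, then $|\Lambda(F)|\le k\mu$. #

**Proposition 4.** Let $F$ be real rational, without zeros or poles in $H$, and let $F(\infty)>0$. Suppose that $\log|F(i\omega)|\ge\ell$ for $0\le\omega\le1$, and $\arg F(i\omega)\ge-\beta$ for $\omega\ge1$. Then

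$$\log F(x)\ge\ell-\frac{2\beta}{\pi}\operatorname{arsinh}x,\qquad\forall x>0. \quad\#$$

The last result turns an ideal response into a rational design.

**Proposition 5.** Let $M\in\mathcal T_1$ and $\pi\le\beta<2\pi$, and let $p$ be a real polynomial which is positive on $(0,\gamma]$. Let $g$ be continuous on $H$, analytic in its interior and real on the positive axis, with $g(\infty)>0$. Suppose that

$$
\begin{aligned}
|g(i\omega)|&>1/\delta, && 0\le\omega\le1,\\
|g(i\omega)|&<\gamma, && \omega_c\le\omega\le\infty,\\
M(i\omega)\,p(g(i\omega))&\notin B_\beta, && 0\le\omega\le\infty.
\end{aligned}\tag{7}
$$

Then some $f\in\mathcal T_1$ also satisfies (7). It may be chosen to agree with $g$ at one prescribed point $b>0$. #

We can now prove the bandwidth bound.

**Theorem 1.** Assume A1–A3. Let $\beta=\beta(B)$ be finite, and let $\nu\triangleq k+2\beta/\pi$.

(i) If P1 has a solution, then

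$$m\log(1/t)<\nu\mu. \tag{8}$$

In particular, $\omega_c>\frac14t^{-m/\nu}$.

(ii) If $B=B_\beta$ and $k=0$, then P1 has a solution if and only if (8) holds.

(iii) If $B=B_\beta$ and $\omega_c\ge2t^{-m/\nu}$, then P1 has a solution for a suitable $M$ of degree $k$.

*Proof.* (i) By A2, $F=M\det T$ has no zeros in $H$, so neither of its factors has any. The locus of $F$ for $\omega\in[0,\infty]$ lies in the open set $A$, and hence $\arg F(i\omega)>-\beta$. By (1) and (2), $|\det T(i\omega)|\ge\delta^{-m}$ for $|\omega|\le1$, and $|\det T(i\omega)|\le\gamma^m$ for $|\omega|\ge\omega_c$. Proposition 3 now gives

$$m\log(1/t)\le\Lambda(\det T)=\Lambda(F)-\Lambda(M)<\nu\mu.$$

The bound on $\omega_c$ follows from (5).

(ii), (iii) For $c_0>0$ and $0<c<2\beta/\pi$, set

$$M(s)=\Big(\frac{s+1}{s+\omega_c}\Big)^k,\qquad g=c_0\,e^{cZ/m}M^{-1/m}.$$

For $\omega\ge0$ the argument of $Mg^m$ lies in $(-\beta,0]$, so $Mg^m$ avoids $B_\beta$. Since $|M(i\omega)|$ is nondecreasing for $\omega\ge0$,

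$$\frac{\min_{0\le\omega\le1}|g(i\omega)|^m}{\max_{\omega\ge\omega_c}|g(i\omega)|^m}=e^{c\mu}\Big(\frac{1+\omega_c^2}{2\omega_c}\Big)^k .$$

For $c$ near $2\beta/\pi$ this exceeds $t^{-m}$, by (8) in case (ii) and by (5) in case (iii). Hence $c_0$ can be chosen so that (7) holds with $p(\lambda)=\lambda^m$. Proposition 5 supplies $f$, and $T=fI$ solves P1. #

For symmetric regions without a multiplier, it follows that the negative axis $B_\pi$ is the best choice. By (5), the infimal bandwidth is then asymptotic to $\frac14t^{-m/2}$ as $m\to\infty$. Any sound region containing a ray from the origin, such as a parabolic region around the origin, forces $\omega_c>\frac14t^{-m/4}$. Proposition 2(iii) also gives a lower bound on the complexity of the constraint.

**Corollary.** Assume A1–A3, and let $B$ be defined by one polynomial inequality of degree $d$. If P1 has a solution, then

$$d+k+2>\frac{m\log(1/t)}{\log4\omega_c}.\quad\#$$

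Some restriction on asymmetric regions is necessary. The determinant of (4) has strictly decreasing modulus and nonpositive phase for $\omega\ge0$. A thin spiral corridor around this locus therefore carries an argument which is less than $\pi$, and its complement is sound for the same reason as $B_\beta$. The Corollary shows that a polynomial defining such a corridor must have degree growing at least linearly in $m$.

We next drop (2). For the plant $(b-s)(s+1)^{-2}I$, with $b>0$, stable proper controllers produce exactly those $T\in\mathcal T_m$ with $T(b)=I$.

**Theorem 2.** Let $B$ be sound, with $\beta=\beta(B)$ finite, and let $M=1$. If $T\in\mathcal T_m$ satisfies (1), (3) and $T(b)=I$, then

$$\delta\ge\big(b+\sqrt{1+b^2}\big)^{-2\beta/(\pi m)}. \tag{9}$$

For $B=B_\beta$, the right side is the infimum of the attainable $\delta$.

*Proof.* Proposition 4, with $F=\det T$ and $x=b$, gives (9).

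Now let $\delta<1$ exceed the bound. Choose $0<c<2\beta/(\pi m)$ with $c\operatorname{arsinh}b>\log(1/\delta)$. By (6), $Z(0)-Z(b)\to\operatorname{arsinh}b$ as $\omega_c\to\infty$. Hence, for large $\omega_c$, the function $g=e^{c(Z-Z(b))}$ satisfies (7) with $p(\lambda)=\lambda^m$ and any $\gamma\in(1,1/\delta)$. Apply Proposition 5 with $f(b)=g(b)=1$, and take $T=fI$. #

Thus $m$ channels must share the decibels of attenuation that (3) allows to one, and the best attainable $\delta$ tends to $1$ as $m\to\infty$. Without (3), every $\delta>0$ is attained by a stable closed loop $T=f^jI$, where $f$ is a single-loop solution with $\delta<1$ and $j$ is large.

A region or multiplier can be fitted to one known design. The next theorem shows that the resulting test is necessarily local.

**Theorem 3.** Let $m\ge3$, and let $T_0\in\mathcal T_m$ be closed-loop stable. Consider the family $T_0(I+\Delta)$, where $\Delta$ is real rational, stable and strictly proper, with $\|\Delta\|_\infty<r$. There is a sound frequency-dependent test passed by the determinant of every member if and only if $r\le\sin(\pi/m)$.

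*Proof.* If $r\le\sin(\pi/m)$, the eigenvalues of $I+\Delta(i\omega)$ are nonzero and have arguments in $(-\pi/m,\pi/m)$. Then (3), with $M=1/\det T_0$ and $B=B_\pi$, is such a test.

Conversely, suppose that such a test exists. Consider

$$\Delta(s)=c\,\frac{2s}{(s+1)^2}\,\frac{a-s}{a+s}\,I,\qquad -r<c<r,\quad a\ge0,$$

where the last scalar factor is $-1$ if $a=0$. At $s=i$ these perturbations take every value $zI$ with $|z|<r$. Hence the set $A$ of Proposition 1, with $F_0=\det T_0$, contains the $m$-th power of the disc $|\lambda-1|<r$. If $r>\sin(\pi/m)$, the disc contains the segment joining the points $\cos(\pi/m)e^{\pm i\pi/m}$. The $m$-th power of this segment is a closed curve winding once about $0$, which contradicts Proposition 1. #

By the small gain theorem, the whole family is in fact stable for $r=1$.

## 4. Constraints on Multiples of the Determinant.

We now keep the region $B_\pi$ and change the function being tested. Let $\rho\ge1$. Let $q$ be a real polynomial in the entries of an $m\times m$ matrix, of degree at most $\rho m$, divisible by the determinant, and with $q(I)=1$. The constraint

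$$q(T(i\omega))\notin(-\infty,0],\qquad0\le\omega\le\infty, \tag{10}$$

implies that $q(T(s))$ has no zeros in $H$, and so guarantees stability. For $\rho=1$ it is the constraint of Section 3.

We ask when (10) accepts at least one design made of identical uncoupled loops. Let $W_m(\rho)$ be the infimum of the $\omega_c>1$ for which some such $q$ and some $T=fI$, with $f\in\mathcal T_1$, satisfy (1), (2) and (10).

A restriction on $T$ is needed here. Otherwise one could add $\varepsilon(f^{-m}-1)$ to the $(1,2)$ entry of a stable design $fI$ and use $q=(1+T_{12}/\varepsilon)\det T$. This equals $1$ along the locus, because a multiplier has been hidden inside the design.

Define

$$\Phi(\rho,t)\triangleq\int_t^{1/\rho^2}\sqrt{\frac{1-\rho^2x}{1-x}}\;\frac{dx}{x}\quad\text{if }t<\rho^{-2},\qquad \Phi(\rho,t)\triangleq0\quad\text{otherwise}.$$

Note that $\Phi(1,t)=\log(1/t)$. Let $\mathcal P_m(\rho)$ be the set of real polynomials in one variable, of degree at most $\rho m$, which are divisible by $x^m$. The following two results are proven in the Appendix.

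**Proposition 6.** If $p\in\mathcal P_m(\rho)$ and $0<t<\rho^{-2}$, then

$$|p(t)|\le e^{-m\Phi(\rho,t)}\max_{\rho^{-2}\le x\le1}|p(x)|.\quad\#$$

Call $(p,g)$ an *admissible pair* for $\omega_c$ if:

- $p\in\mathcal P_m(\rho)$ is positive on $(0,t]$;
- $g$ is continuous on $H$, analytic inside and real on the positive axis, with $g(\infty)>0$;
- $|g(i\omega)|>1$ on $[0,1]$, and $|g(i\omega)|<t$ on $[\omega_c,\infty]$;
- $p(g(s))\notin(-\infty,0]$ on $H$.

**Proposition 7.** (i) If $t\le\rho^{-2}$ and $C>\Phi(\rho,t)/2$, then an admissible pair for $\omega_c=e^{Cm}$ exists for all large $m$.

(ii) If $t>\rho^{-2}$, then there is an $\omega_c$, independent of $m$, for which an admissible pair exists for all large $m$. #

**Theorem 4.** Fix $\delta$ and $\gamma$ as in A1, and fix $\rho\ge1$. Then, for every $m$,

$$W_m(\rho)\ge(em)^{-2}\,e^{m\Phi(\rho,t)/2}, \tag{11}$$

and

$$\lim_{m\to\infty}\frac1m\log W_m(\rho)=\frac12\Phi(\rho,t). \tag{12}$$

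Thus $W_m(\rho)$ grows exponentially if $\rho<t^{-1/2}$. If $\rho>t^{-1/2}$, it is bounded in $m$.

*Proof.* (a) *Lower bound.* Let $q$ and $T=fI$ satisfy (1), (2) and (10). Put $p(\lambda)=q(\lambda I)$, so that $p\in\mathcal P_m(\rho)$, and put $F=p\circ f$. Then $F$ has no zeros in $H$, and $|\arg F|<\pi$ there by the maximum principle. The Schwarz–Pick lemma, applied to the self-map $\sqrt F$ of the right half plane, gives

$$|\log F(x)-\log F(x')|\le2\,|\log(x/x')|,\qquad\forall x,x'>0. \tag{13}$$

Since $p(0)=0$, $f$ has no zeros in $H$. We claim that its full locus $\Gamma$ also avoids the negative axis. If not, an arc of $\Gamma$ from $1$ to a negative point forms, with its mirror image, a closed curve of odd winding number about $0$. Then $0$ lies in a bounded component $U$ of $\mathbb C\setminus\Gamma$. The set $p(U)$ is bounded, open and contains $0$, so its boundary meets the negative axis. This boundary is contained in $p(\Gamma)$, contradicting (10).

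We may therefore apply Proposition 4, with $\beta=\pi$ and $x=1/m$, both to $f(s)$ and to $1/f(\omega_c/s)$. This yields

$$f(1/m)\ge\lambda_1\triangleq e^{-2/m}/\delta,\qquad f(m\omega_c)\le\lambda_0\triangleq\gamma e^{2/m}.$$

Let $t'=\lambda_0/\lambda_1=te^{4/m}$. The square root in the definition of $\Phi$ is at most $1$, so

$$m\Phi(\rho,t')\ge m\Phi(\rho,t)-4. \tag{14}$$

If $t'\ge\rho^{-2}$, then (14) shows that the right side of (11) is at most $1$, and there is nothing to prove.

Otherwise, $f$ takes every value in $[\lambda_0,\lambda_1]$ on the real interval $[1/m,m\omega_c]$. By (13), and by Proposition 6 applied to $p(\lambda_1x)$,

$$(m^2\omega_c)^2\ge\frac{\max_{[\lambda_0,\lambda_1]}|p|}{|p(\lambda_0)|}\ge e^{m\Phi(\rho,t')}.$$

Together with (14), this proves (11).

(b) *Upper bound.* Let $(p,g)$ be admissible for $\omega_c$. Since $\delta<t$, we have $p(\delta)>0$. Write $p(\delta\lambda)/p(\delta)=\lambda^mr(\lambda)$, and define

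$$q(T)\triangleq\det T\cdot r(\operatorname{tr}T/m).$$

Then $q$ has degree at most $\rho m$, and $q(I)=1$. Apply Proposition 5 to $g/\delta$ and the polynomial $\lambda^mr(\lambda)$, with $M=1$ and $\beta=\pi$. It follows that $W_m(\rho)\le\omega_c$.

Proposition 7 now gives (12), and gives a uniform bound for all large $m$ when $\rho>t^{-1/2}$. For each remaining $m$, $W_m(\rho)\le W_m(1)<\infty$ by Theorem 1. #

## 5. Conclusion.

With a fixed region of finite lag allowance and a fixed bandwidth, the constraints (1)–(3) become inconsistent once there are enough channels, although (4) remains a satisfactory design. The nonempty feasible set assumed in [1] is then unavailable, and no improvement of the optimization algorithm can help.

The loss is due to adding the phases of all channels into one scalar. It does not affect functional constraints in general. For example, the matrix constraint $T(i\omega)+T(i\omega)^*>0$ guarantees stability and accepts (4) for every $m$.

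We have not determined the exact threshold in Theorem 1 for $k\ge1$, where our bounds on $\omega_c$ differ by a factor of $8$. Nor have we determined the growth of $W_m(\rho)$ at $\rho=t^{-1/2}$, beyond showing that it is subexponential.

## Appendix

**Fact 1.** A function continuous on $H$ and analytic inside is a uniform limit of polynomials in $1/(s+1)$. These may be taken real if the function is real on the positive axis.

*Proof.* Pass to the unit disc by $z=(1-s)/(1+s)$, and take Fejér means of the Taylor series. #

**Fact 2.** For $0<\alpha\le1$, let $w_\alpha(s)\triangleq1/(1+s^\alpha)$. On $H$ we have $|w_\alpha|\le1$, $|1-w_\alpha|\le1$ and

$$|w_\alpha(s)-w_\alpha(|s|)|\le\pi\alpha/2.$$

*Proof.* The first two bounds hold because $\operatorname{Re}s^\alpha\ge0$. For the third, integrate $s\,w_\alpha'=-\alpha w_\alpha(1-w_\alpha)$ with respect to $\log s$ along the circular arc from $|s|$ to $s$. #

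**Proof of Proposition 1.** Suppose that the conclusion fails. Then the connected open set $A\setminus\{0\}$ contains a closed polygon of nonzero winding number, and hence a Jordan curve surrounding $0$. After an isotopy of $A\setminus\{0\}$, we may assume that this curve passes through $1$.

Map the half plane conformally onto the interior of the curve, sending $\infty$ to $1$. The map extends continuously to $H$. By Fact 1 and Hurwitz's theorem, there is a complex polynomial $g$ in $1/(s+1)$ such that $g(\infty)=1$, $g(i\omega)\in A$ for all real $\omega$, and $g(s_0)=0$ for some $s_0$ with $\operatorname{Re}s_0>0$. Let $\tilde g(s)=\overline{g(\bar s)}$, and let

$$F_\varepsilon(s)=F_0(s)\;g\Big(\frac{s-i}{\varepsilon}\Big)\;\tilde g\Big(\frac{s+i}{\varepsilon}\Big).$$

Then $F_\varepsilon\in\mathcal T_1$, and it vanishes at $i+\varepsilon s_0$.

As $\varepsilon\to0$, the last factor tends to $1$ uniformly for $s=i\omega$, $\omega\ge0$. The points $(1,F_0(i)g(iy))$, $y\in\mathbb R\cup\{\infty\}$, form a compact subset of $\mathcal A$. Hence there is an $\eta>0$ such that $(\omega,F_\varepsilon(i\omega))\in\mathcal A$ for $|\omega-1|\le\eta$ and all small $\varepsilon$. At the remaining frequencies in $[0,\infty]$, $F_\varepsilon\to F_0$ uniformly. So $F_\varepsilon$ passes for small $\varepsilon$, contradicting soundness. #

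**Proof of Proposition 2.** (i) The set $A$ is symmetric, and uniqueness of the branch gives $\operatorname{Arg}\bar x=-\operatorname{Arg}x$. Thus $\operatorname{Arg}$ vanishes at all real points of $A$, and never equals $-\pi$. Since $A$ is connected, $\beta(B)\le\pi$.

(ii) The ray is not the positive axis, so it has a direction $e^{-i\beta_0}$ with $0<\beta_0<2\pi$. Then $\operatorname{Arg}$ omits $-\beta_0$, and $\beta(B)\le\beta_0$.

(iii) For each integer $j\ge0$ with $j\pi<\beta(B)$, there is a real point of $A$ at which $\operatorname{Arg}=-j\pi$. A real interval on which $\theta>0$, and which meets $A$, lies in $A$ and has constant $\operatorname{Arg}$. These points therefore lie in distinct components of $\{x\in\mathbb R\mid\theta(x)>0\}$. Between consecutive components $\theta$ has at least two zeros, counted with multiplicity. As $\theta(1)>0$, there are at most $d/2+1$ components. Hence $\beta(B)/\pi\le d/2+1$. #

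**Proof of Proposition 3.** Define $\omega(x)\in[1,\omega_c]$ by $Z(i\omega(x))=x-i\pi/2$. Integrate $\log F\circ Z^{-1}$ around the rectangle and take imaginary parts. Cauchy's theorem gives

$$\pi\Lambda(F)=\int_0^\mu\big[\arg F(-i\omega(x))-\arg F(i\omega(x))\big]\,dx.$$

In case (i), the integrand equals $-2\arg F(i\omega(x))$, which is less than $2\beta$.

In case (ii), $F$ is a product of at most $k$ factors $(s-a)/(s-a')$, with $a$ and $a'$ in the open left half plane. The function $\arg(i\omega-a)$ is increasing in $\omega$, with total increase $\pi$, and the same holds for $a'$. Each factor therefore contributes a number in $(-\pi,\pi)$ to the integrand. #

**Proof of Proposition 4.** Let

$$h(s)=\frac{\log F(s)+(2\beta/\pi)\operatorname{arsinh}s-\ell}{\sqrt{1+s^2}}.$$

At $s=i\omega$ with $|\omega|<1$, the denominator is positive and $\operatorname{arsinh}s$ is imaginary, so $\operatorname{Re}h\ge0$. For $\omega>1$,

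$$\operatorname{Re}h(i\omega)=\frac{\arg F(i\omega)+\beta}{\sqrt{\omega^2-1}}\ge0,$$

and the case $\omega<-1$ follows by symmetry.

Also, $h\to0$ at infinity, and $h=O(|s\mp i|^{-1/2})$ near $\pm i$. Apply the minimum principle to the real part of $h+\varepsilon(s-i)^{-3/4}+\varepsilon(s+i)^{-3/4}$, and let $\varepsilon\downarrow0$. This gives $h(x)\ge0$ for $x>0$. #

**Proof of Proposition 5.** Let $J\subset(0,\gamma)$ be the segment joining $g(\infty)$ to $1$. Since $p>0$ on $J$ and $M(\infty)=1$, there are $\eta>0$ and $\omega_1>\omega_c$ such that

$$|\lambda|<\gamma\quad\text{and}\quad M(i\omega)p(\lambda)\notin B_\beta\qquad\text{whenever }\operatorname{dist}(\lambda,J)\le2\eta,\ \omega\ge\omega_1 .$$

For $R>0$, put

$$g_R(s)=g(s)\Big[w_\alpha(s/R)+\frac{1-w_\alpha(s/R)}{g(\infty)}\Big].$$

Then $g_R(\infty)=1$. By Fact 2, we can fix $\alpha$ small and enlarge $\omega_1$ so that $g_R(i\omega)$ is within $\eta$ of $J$ for all $\omega\ge\omega_1$ and all $R$.

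As $R\to\infty$, $g_R\to g$ uniformly on $i[0,\omega_1]$ and at $b$. Hence there is an $\eta'>0$ such that, for all large $R$, every function uniformly within $\eta'$ of $g_R$ satisfies (7). Take $R$ large and approximate $g_R$ by Fact 1. Adding a small real correction $c_0+c_1/(s+1)$ then gives $f(\infty)=1$ and $f(b)=g(b)$. #

**Fact 3.** Let $\rho>1$ and $\rho^{-2}\le a<1$. On $\mathbb C\setminus[a,1]$ define

$$R_a(x)\triangleq\frac{\sqrt a-\rho x}{\sqrt{(a-x)(1-x)}},$$

with positive denominator for real $x<a$. There is a positive measure $\sigma_a$ on $[a,1]$, of mass $\rho-1$, such that

$$\frac{R_a(x)-1}{x}=\int\frac{d\sigma_a(y)}{x-y}. \tag{15}$$

For a suitable constant $c_a$, the function

$$G_a(x)\triangleq\log|x|+\int\log|x-y|\,d\sigma_a(y)-c_a$$

is continuous on $\mathbb C\setminus\{0\}$, vanishes on $[a,1]$, and has derivative $R_a(x)/x$ on $(0,a)$.

*Proof.* We have $R_a(0)=1$ and $R_a(\infty)=\rho$. So the left side of (15) is analytic off $[a,1]$, and is asymptotic to $(\rho-1)/x$ at infinity. Cauchy's formula, with the contour shrunk onto the cut, gives (15) with

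$$d\sigma_a(y)=\frac{\rho y-\sqrt a}{\pi y\sqrt{(y-a)(1-y)}}\,dy.$$

This density is nonnegative because $\rho a\ge\sqrt a$. It belongs to $L^{3/2}$, so $G_a$ is continuous away from $0$. Off the cut, the horizontal derivative of $G_a$ is $\operatorname{Re}(R_a(x)/x)$. This tends to $0$ locally uniformly on approaching $(a,1)$, so $G_a$ is constant on $[a,1]$. #

**Proof of Proposition 6.** For $\rho=1$, $p$ is a multiple of $x^m$ and equality holds.

For $\rho>1$, take $a=\rho^{-2}$. Then $R_a(x)=\sqrt{(1-\rho^2x)/(1-x)}$, so $G_a(t)=-\Phi(\rho,t)$. The function $\log|p|-mG_a$ is subharmonic off $[a,1]\cup\{0\}$. It is bounded above near $0$ and near $\infty$, because $p\in\mathcal P_m(\rho)$. By the maximum principle, it is at most $\log\max_{[a,1]}|p|$. Evaluating at $t$ gives the result. #

**Proof of Proposition 7.**

(i) We first construct $p$, and then a response $g$ which moves as fast as the phase restriction permits.

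Suppose $\rho>1$. Let $a=\rho^{-2}$ and $n=\lfloor(\rho-1)m/2\rfloor$. Choose $y_1,\dots,y_n\in[a,1]$ at equally spaced quantiles of $\sigma_a$, so that the measures with mass $2/m$ at each $y_j$ converge weakly to $\sigma_a$. For $\eta>0$, put

$$p(x)=x^m\prod_{j=1}^n\big((x-y_j)^2+\eta^2\big).$$

Then $p\in\mathcal P_m(\rho)$, and $p>0$ on $(0,\infty)$. As $m\to\infty$,

$$\frac{p'(x)}{m\,p(x)}\to v(x)\triangleq\frac1x+\int\frac{(x-y)\,d\sigma_a(y)}{(x-y)^2+\eta^2}, \tag{16}$$

uniformly on compact subsets of $\{x\ne0,\ |\operatorname{Im}x|<\eta\}$. For real $x$, (15) gives

$$v(x)=\frac1x+\operatorname{Re}\frac{R_a(x+i\eta)-1}{x+i\eta}.$$

As $\eta\downarrow0$, this tends to $R_a(x)/x$ on $(t,a)$ and to $0$ on $(a,1)$. On $(t,1)$ it is dominated by a constant multiple of $(1-x)^{-1/2}$. Thus $\int_t^1|v|\to\Phi(\rho,t)$, and we can fix $\eta$ so that

$$\int_t^1|v(x)|\,dx<2C. \tag{17}$$

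For $\rho=1$, (16) and (17) hold with $p=x^m$ and $v=1/x$.

Choose a continuous $\psi>|v|$ on $(0,\infty)$ with $\int_t^1\psi<2C$. The solution of $X'=-2/\psi(X)$ which starts slightly above $1$ at time $0$ passes below $t$ before time $C$. Slow it smoothly to rest just after that passage, and likewise in reversed time before $0$. We obtain a positive nonincreasing $C^1$ function $X$ on $\mathbb R$, with $X'$ of compact support, such that

$$X(0)>1,\qquad X(C)<t,\qquad |v(X)X'|<2.$$

Define $Y\in C^1[0,1]$ by $Y(1/(1+e^\tau))=X(\tau)$. Then

$$
\begin{gathered}
Y>1\ \text{ on }[\tfrac12,1],\qquad Y<t\ \text{ on }[0,(1+e^C)^{-1}],\\
Y>0\ \text{ and }\ |v(Y(w))\,Y'(w)\,w(1-w)|<2\ \text{ on }[0,1].
\end{gathered}\tag{18}
$$

These are strict inequalities on compact sets. We may therefore replace $Y$ by a real polynomial which is close to it in $C^1$. This polynomial does not depend on $m$.

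Set $g(s)=Y(w_{1/m}(s))$. Then $g(\infty)=Y(0)>0$. By Fact 2 and (18), for large $m$ we have $|g(s)|>1$ when $|s|\le1$, and $|g(s)|<t$ when $|s|\ge e^{Cm}$. By Fact 2, (16) and (18), for large $m$ the function $p\circ g$ has no zeros in $H$ and, with $w=w_{1/m}(s)$,

$$\Big|s\frac{d}{ds}\log p(g(s))\Big|=\Big|\frac{p'(Y(w))}{m\,p(Y(w))}\,Y'(w)\,w(1-w)\Big|<2 .$$

Now $p(g(|s|))>0$, and the arc from $|s|$ to $s$ subtends an angle of at most $\pi/2$. Hence $|\arg p(g(s))|<\pi$, and the pair is admissible.

(ii) Take $a=t$ in Fact 3, and let $n=\lfloor(\rho-1)m\rfloor$. Choose $y_1,\dots,y_n\in[t,1]$ so that the measures with mass $1/m$ at each $y_j$ converge weakly to $\sigma_t$. Put

$$p(x)=\int_0^xy^{m-1}\prod_{j=1}^n(y_j-y)\,dy .$$

Then $p\in\mathcal P_m(\rho)$. Also $p'>0$ on $(0,t)$, so $p>0$ on $(0,t]$.

Since $\rho^2t>1$, the interval $(\sqrt t/\rho,\,t)$ is nonempty, and $G_t'<0$ on it. Hence there are $\varepsilon>0$ and a nondegenerate compact interval $J\subset(0,t)$ on which $G_t\ge3\varepsilon$. Choose a compact convex complex neighborhood $V$ of $[t,1]$, not containing $0$, on which $G_t<\varepsilon$.

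By weak convergence, $\frac1m\log|p'|\to G_t+c_t$ uniformly on $J$. Furthermore,

$$\limsup_{m\to\infty}\ \max_V\frac1m\log|p'|\le\max_VG_t+c_t .$$

To see this, bound the kernel $\log|x-y|$ by the continuous kernel $\log\max(|x-y|,\eta)$. Let $m\to\infty$, and then let $\eta\downarrow0$ using Dini's theorem. Consequently, for large $m$,

$$p(t)\ge e^{m(c_t+2\varepsilon)},\qquad|p(x)-p(t)|\le(\operatorname{diam}V)\,e^{m(c_t+\varepsilon)},\quad\forall x\in V.$$

It follows that $\operatorname{Re}p>0$ on $V$ for all large $m$.

Finally, choose real $x_0,x_1$ in the interior of $V$ with $0<x_0<t$ and $x_1>1$. Let

$$g(s)=x_0+(x_1-x_0)\,w_\alpha(s/R).$$

By Fact 2, we can fix $\alpha$ so small that $g(H)\subset V$ for every $R>0$. Next fix $R$ so large that $|g(i\omega)|>1$ on $[0,1]$. Then fix $\omega_c$ so large that $|g(i\omega)|<t$ on $[\omega_c,\infty]$. None of these choices depends on $m$, and $(p,g)$ is admissible for all large $m$. #
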